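# Sample Complexity of Exact Discovery: An Observation-Window Transition for Compositional Function Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for symbolic regression say when a fitted expression predicts well, but not when it is the right expression. This paper studies exact recovery of a depth-$d$ operator tree from noisy random samples of a function of one variable, observed on a window $[-T,T]$. The shape and the operators are unknown, and the leaves are sinusoids with unknown real frequencies and phases.

We prove that the cost of discovery is governed by $T$. For every finite vocabulary of increasing analytic operators with distinct level sets, a window of length $2^{O(d)}$ permits exact recovery with $2^{O(d)}$ samples **and time**. This holds for every tree satisfying a condition on its associative parts, for all phases, and for most frequencies. Conversely, for contractive operators, every learner needs $\exp(\Omega(\sqrt{2^d/T}))$ samples to identify a typical tree, although the cost of prediction does not depend on $d$. For an explicit arithmetic vocabulary, the sample complexity of discovery therefore drops from $\exp(2^{\Theta(d)})$ to $2^{\Theta(d)}$ at a window of length $2^{\Theta(d)}$.

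## 1 Introduction

The purpose of symbolic regression (SR) is to find the formula that generated the data. Kocabay, Akkuş and Yalçın (2026) studied this task for depth-$d$ trees over a finite vocabulary of Lipschitz operators. They obtained a sample bound that is singly exponential in $d$, and identified computational search as the obstacle that remains.

Their bound concerns prediction risk, so two questions are left open. Do singly exponentially many samples determine the formula? If so, can it be found without searching through doubly exponentially many trees?

We answer both questions for a scalar input, the setting of their experiments. On a bounded window, the first answer is no. Stable operators produce functions so smooth that the data carry very few bits about the syntax. On a sufficiently long window, both answers are yes. Oscillating leaves then behave like independent variables, and we show how to extract them from the single observed signal.

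**Contributions.**

- We give an algorithm that recovers the tree exactly, and all frequencies and phases to any inverse-polynomial accuracy, from passive samples with constant noise. Its cost is $2^{O(d)}$, which is polynomial in the size of a balanced tree. The operators need not be contractive (Theorem 4.10).
- We prove that identifying a typical stable tree on a short window takes doubly exponentially many samples. This also holds for ordinary affine leaves (Theorem 4.11).
- For polynomial operators we prove a doubly exponential upper bound on short windows. This determines both regimes up to the constant in the exponent (Theorem 4.12 and Corollary 4.13).

**Prediction versus discovery.** For the contractive vocabulary of Corollary 4.13, the sample requirements are as follows.

| Window | Prediction to squared error $\varepsilon$ | Discovery of the tree |
|---|---|---|
| $1\le T\le 2^{(1-c)d}$ | $\widetilde O(T/\varepsilon)$ | $\exp(2^{\Theta(d)})$ |
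| $T=2^{Cd}$, $C$ a large constant | $\widetilde O(T/\varepsilon)$ | $2^{\Theta(d)}$, in time $2^{O(d)}$ |

## 2 Related Work

**Statistical theory of symbolic regression.** Kocabay et al. (2026) and Nomura et al. (2026) bound the generalization gap of expression trees. Neither gives an identification guarantee or an efficient learner. Xu et al. (2018) study sum-product trees over known basis functions and obtain a Fano lower bound that is nearly linear in the size of the tree. Ours is exponential in the square root of the size. Worst-case SR is NP-hard (Virgolin and Pissis, 2022).

**Reconstruction of formulas.** Read-once formulas in observed variables can be learned from random examples or queries in several models (Goldman et al., 1993; Schapire, 1994; Bshouty et al., 1995). Arithmetic formulas with hidden affine leaves can be reconstructed from evaluations of a multivariate polynomial under randomness or independence conditions (Gupta et al., 2014; Gupta et al., 2023). Chandra et al. (2023) develop a noise-tolerant framework for arithmetic reconstruction.

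Our parsing stage belongs to this tradition. It uses an integrated form of the separability criterion of Leontief (1947), which also underlies the modularity tests of AI Feynman (Udrescu et al., 2020). The main difference is that our leaves are hidden and all depend on one scalar. We know of no earlier efficient exact-recovery guarantee for deeply nested formulas with unknown real leaf parameters from such data.

**Spectral estimation.** Sums of sinusoids can be learned efficiently (Price and Song, 2015; Cai et al., 2026), and resolving their frequencies has a sharp window threshold (Moitra, 2015). A nested formula can have infinitely many combination tones, and its spectrum need not be approximately sparse. One must also decide which tones are leaves. Sensitivity analysis has long replaced multivariate averages by averages along sinusoids of known frequency (Cukier et al., 1973). We need this with unknown frequencies and a window polynomial in their number.

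**Borrowed tools.** We use van der Corput differencing and the random thresholds of reproducible learning (Impagliazzo et al., 2022). The lower bound combines the classical entropy estimate for analytic functions (Kolmogorov and Tikhomirov, 1959) with the information bound of Yang and Barron (1999).

## 3 Preliminaries

### 3.1 Operators and trees

A vocabulary $\mathcal V$ consists of $K$ binary operators and is closed under swapping arguments. Each $h\in\mathcal V$ is real-analytic near a compact rectangle $D_h$, its domain. Unary operators are absorbed into the binary operator above them, as in $\sin t_1+e^{t_2}$.

A *tree* is a rooted binary tree with operators at its internal nodes and distinct variables $u_i\in[-1,1]$ at its leaves. We require the inputs of every node to stay in that node's domain. We use the same symbol for a tree, its function and its set of leaves. Trees that differ by swapping children, together with the arguments of their parent, are identified. Subscripts on operators and trees denote partial derivatives.

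For $h,h'\in\mathcal V$, put $g(t_1,t_2,t_3)=h(h'(t_1,t_2),t_3)$ and define

$$
J_{h,h'}=h_1h'_2-h_2h'_1,\qquad
\kappa_{h,h'}=\frac{g_{12}}{g_1g_2}-\frac{g_{13}}{g_1g_3}.
$$

The denominators will be positive by Assumption 4.1. The function $J$ compares level sets, and $\kappa$ detects failure of associativity.

### 3.2 Blocks and rebracketing

An edge joining a node $h$ to an internal child $h'$, placed in the first slot, is *flat* if $\kappa_{h,h'}\equiv0$. A *block* is a connected component of internal nodes under flat edges. Its *inputs* are the subtrees hanging from it. Typical blocks are iterated sums and iterated products.

A *rebracketing* replaces blocks by other arrangements of operators on the same inputs that compute the same functions. No data can distinguish a tree from its rebracketings.

### 3.3 Learning setup

The target is

$$
f(x)=F\big(\cos(a_1x+\beta_1),\dots,\cos(a_mx+\beta_m)\big),
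$$

where $F$ is a tree of depth at most $d\ge1$. Thus $m\le2^d$. The learner receives $n$ independent examples

$$
x_t\sim\mathrm{Unif}[-T,T],\qquad y_t=f(x_t)+\mathcal N(0,1),\qquad T\ge1.
$$

The tree and the phases are arbitrary and fixed. The frequency vector $a$ is uniform on an arbitrary cube of side $\rho$ in $[0,1]^m$. Some frequency vectors must be excluded, since $a=0$ makes $f$ constant. The learner knows $\mathcal V$, $d$, $\rho$ and the constants in Section 4.1. It does not know $F$, $m$, $a$, $\beta$ or the cube.

**Definition 3.1 (Discovery).** A learner *$\varepsilon$-discovers* $f$ if, after renumbering the leaves, it outputs a rebracketing of $F$ and parameters satisfying

$$
|\hat a_i-a_i|\le\varepsilon/T,\qquad |\hat\beta_i-\beta_i|\le\varepsilon \pmod{2\pi}
$$

for every $i$.

Running time counts real arithmetic operations and evaluations of elementary functions, operators and operator derivatives.

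## 4 Main Theoretical Results

### 4.1 Stability and separation assumptions

Fix $L\ge2$, $\gamma\in(0,1]$, and integers $r\ge0$ and $b\ge2$. A function is *$(r,\gamma)$-nonzero* if, at every point of its domain, some partial derivative of order at most $r$ has modulus at least $\gamma$.

**Assumption 4.1 (Two-sided stability).** On $D_h$, we have $h_1,h_2\ge1/L$. Moreover, $h$ and its derivatives through order $r+5$ are bounded by $L$.

**Assumption 4.2 (Separation).** For $h\ne h'$, the function $J_{h,h'}$ is $(r,\gamma)$-nonzero on $D_h\cap D_{h'}$. Each $\kappa_{h,h'}$ is either identically zero or $(r,\gamma)$-nonzero.

**Assumption 4.3 (Blocks).** Every block of $F$ has at most $b$ inputs. Every binary tree shape on those inputs, in any order, is realized by a rebracketing.

*Remark.* Suitable $r,\gamma,L$ exist whenever the operators have positive partial derivatives and no $J_{h,h'}$ with $h\ne h'$ has a zero germ. This follows from compactness and the identity theorem. The domain of $\kappa_{h,h'}$ is connected because $h'$ is increasing. Assumption 4.3 holds with $b=2$ if there are no flat edges.

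For $\varepsilon,\delta\in(0,1)$, set

$$
M=\frac{L^dK}{\gamma\rho\varepsilon\delta}.
$$

We write $\mathrm{poly}$ for a quantity bounded by $M^C$, where $C$ depends only on $r$ and $b$.

Every rebracketing of $F$ has depth at most $bd$. In any tree of that depth, the first derivatives in its own leaves are at least $L^{-bd}$, and all derivatives through order $r+5$ are $\mathrm{poly}$. Indeed, the chain rule and induction bound derivatives of order $j\ge1$ at height $t$ by $(C_rL)^{jt}$. For the target itself,

$$
|F|\le L,\qquad L^{-d}\le F_i\le L^d.
$$

### 4.2 From one variable to many

Let $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$ carry its uniform probability measure. Write

$$
z(x)=ax+\beta,\qquad
\langle g\rangle=\frac1{2T}\int_{-T}^Tg(x)\,dx,\qquad
H=T^{1/4},
$$

and $\operatorname{sinc}t=(\sin t)/t$. The curve $z(x)$ needs time exponential in $m$ to fill the torus. A single function, however, is averaged correctly in polynomial time.

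**Lemma 4.4 (Averaging).** Let $G$ on $\mathbb T^m\times\mathbb T^m$ be bounded by $\Gamma$ and $\Gamma$-Lipschitz in the maximum norm. For every $\beta$,

$$
\mathbb E_a\left|\langle G(z(x),Ha)\rangle-\int G(z,Ha)\,dz\right|
=O\big(\Gamma m\rho^{-1}T^{-1/8}\big).
$$

*Proof.* After subtracting the mean, assume $\int G(z,\omega)\,dz=0$ for all $\omega$. Put $T'=T^{3/4}$. Up to $O(\Gamma T'/T)$, the time average equals the mean over $x_0\in[-T,T]$ of

$$
A(x_0,a)=\frac1{2T'}\int_{-T'}^{T'}G(a(x_0+t)+\beta,Ha)\,dt.
$$

Points with $|x_0|<T^{7/8}$ contribute $O(\Gamma T^{-1/8})$. Fix any other $x_0$.

Let $p,q$ be independent and uniform on $[0,1]^m$, and set

$$
a'=a+T^{-1/2}p,\qquad a''=a'+2\pi q/x_0.
$$

The laws of $a''$ and $a$ differ by $O(m\rho^{-1}T^{-1/2})$ in total variation. By the Lipschitz bound, $A(x_0,a'')$ is within $O(\Gamma T^{-1/8})$ of

$$
A^*=\frac1{2T'}\int_{-T'}^{T'}G(\zeta+a't,Ha)\,dt,
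\qquad \zeta=a'x_0+\beta+2\pi q.
$$

Given $a$ and $p$, the point $\zeta$ is uniform on the torus. Parseval's identity gives

$$
\mathbb E_q|A^*|^2=\sum_{k\ne0}|\widehat G(k,Ha)|^2\operatorname{sinc}^2(T'k\cdot a').
$$

The coefficients do not depend on $p$. If $k_i\ne0$, integration over $p_i$ bounds the mean of the sinc factor by $\pi T^{-1/4}$. Hence $\mathbb E|A^*|=O(\Gamma T^{-1/8})$. ∎

Lift the target to the torus:

$$
\Phi(z)=F(\cos z_1,\dots,\cos z_m)=\sum_{k\in\mathbb Z^m}c_ke^{\mathrm ik\cdot z}.
$$

The coefficients are real and invariant under changing the sign of any coordinate of $k$. Parseval's identity and integration by parts give

$$
\sum_kc_k^2\le L^2,\qquad |k_ic_k|\le L^d,\qquad
c_{e_i}=\int F_i\sin^2z_i\,dz\ge\tfrac12L^{-d}. \tag{1}
$$

The small coefficients may carry most of the energy. The next lemma shows that they nevertheless do not combine into a false peak at any frequency.

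**Lemma 4.5 (No spurious peaks).** For $\eta\in(0,1)$, let $S=\{k:|c_k|\ge\eta\}$ and $R=\Phi-\sum_{k\in S}c_ke^{\mathrm ik\cdot z}$. Then

$$
\mathbb E_a\sup_{\xi\in\mathbb R}\big|\langle R(z(x))e^{-\mathrm i\xi x}\rangle\big|^2
\le2L\eta+(M/\eta)^{O(1)}T^{-1/8}.
$$

*Proof.* By (1), $|S|\le L^2/\eta^2$. The supremum and Lipschitz constant of the real function $R$ are therefore $(M/\eta)^{O(1)}$.

Let $g(x)=R(z(x))$ and $N=\lceil L/\eta\rceil$. Average over the shifts $x\mapsto x+jH$, $1\le j\le N$, and apply Cauchy–Schwarz. Uniformly in $\xi$,

$$
|\langle ge^{-\mathrm i\xi x}\rangle|^2
\le\frac1{N^2}\sum_{j,j'}|\langle g(x+jH)g(x+j'H)\rangle|
+O(\|R\|_\infty^2NH/T).
$$

Apply Lemma 4.4 to $G(z,\omega)=R(z+j\omega)R(z+j'\omega)$. Its mean in $z$ is $\mathcal A((j-j')\omega)$, where

$$
\mathcal A(\omega)=\sum_{k\notin S}c_k^2e^{\mathrm ik\cdot\omega},
\qquad \|\mathcal A\|_\infty\le L^2,\qquad \|\mathcal A\|_2\le L\eta.
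$$

The diagonal terms contribute at most $L^2/N\le L\eta$. For $j\ne j'$, the point $(j-j')Ha$ is within $2\pi m/(\rho H)$ of uniform in total variation. These terms contribute at most $L\eta$, up to the stated error. ∎

### 4.3 Recovering the leaves

The visible peaks lie at frequencies $k\cdot a$, but their labels $k$ are hidden. We identify the peaks $k=\pm e_i$ by a statistic that uses only arithmetic progressions among the peaks.

Let $\mu\ge0$ be finitely supported on $\mathbb Z^m$. For $q\in\mathbb Z^m\setminus\{0\}$, choose a point $k_\ell$ in each coset $\ell$ of $\mathbb Zq$ and define

$$
V(q)=\sum_\ell\min_{t\in\mathbb R}\sum_{j\in\mathbb Z}\mu(k_\ell+jq)(j-t)^2.
$$

This is the total variance of $\mu$ along progressions of step $q$.

**Lemma 4.6 (Leaves maximize variance).** Suppose $\mu$ is invariant under coordinate sign changes, and $I_i:=\sum_k\mu(k)k_i^2>0$ for all $i$. Then $V(\pm e_i)=I_i$. If $q_i\ne0$ and $q\ne\pm e_i$, then

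$$
V(q)\le I_i-\frac{I_{\min}^2}{2I_{\max}}.
$$

*Proof.* Every progression of step $e_i$ is symmetric about $k_i=0$, which proves the first claim.

If $\theta\cdot q=1$, the choice $t=-\theta\cdot k_\ell$ gives

$$
V(q)\le\sum_k\mu(k)(\theta\cdot k)^2=\sum_l\theta_l^2I_l.
$$

Minimizing over $\theta$ yields $V(q)\le(\sum_lq_l^2/I_l)^{-1}$. If $|q_i|\ge2$, this is at most $I_i/4$. Otherwise some other $q_l$ is nonzero, and it is at most $I_i-I_i^2/(I_i+I_l)$. ∎

**Proposition 4.7 (Leaf recovery).** Let $\varepsilon_1\in(0,1)$. If $T\ge(M/\varepsilon_1)^C$ and $n\ge(M/\varepsilon_1)^C\log T$, then with probability at least $1-\delta/2$ one can find $m$, every $a_i$ within $\varepsilon_1/T$, and the corresponding $\beta_i$ within $\varepsilon_1$. The running time is $(M/\varepsilon_1)^{O(1)}nT$.

The algorithm repeatedly selects a peak maximizing $V$ and removes all peaks that involve it. The full proof is in Appendix A.1.

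### 4.4 Recovering the tree

We test a *candidate* subtree $\tau$ against a *witness* tree $\sigma$, both of depth at most $bd$. For distinct $i,j\in\tau$ and distinct $k,l\in\sigma\setminus\tau$, define

$$
Xg=\tau_jg_i-\tau_ig_j,\qquad Wg=\sigma_lg_k-\sigma_kg_l.
$$

A test uses either $\mathcal D=X$ and $\mathcal I=\{i,j\}$, or $\mathcal D=WX$ and $\mathcal I=\{i,j,k,l\}$. With $\chi=\prod_{t\in\mathcal I}(1-u_t^2)^2$, its *score* is

$$
\mathbb E\int_{[-1,1]^{\mathcal I}}\chi\,(\mathcal DF)(\mathcal D\sigma)\,du_{\mathcal I}. \tag{2}
$$

The expectation is over the remaining coordinates $u_t=\cos z_t$, with $z$ uniform.

Both vector fields are divergence-free, so their adjoints are $-X$ and $-W$. The weight $\chi$ removes the boundary terms. The score therefore equals

$$
\int\Phi(z)\psi(z)\,dz,\qquad
\psi(z)=\mathcal D^*(\chi\,\mathcal D\sigma)(\cos z)\prod_{t\in\mathcal I}\pi|\sin z_t|. \tag{3}
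$$

The function $\psi$ does not involve $F$. Its supremum, Lipschitz constant and evaluation time are $\mathrm{poly}$.

Call a node of $F$ *principal* if it is a leaf or the top of a block. The principal nodes form a tree of depth at most $d$ and branching factor at most $b$.

**Lemma 4.8 (Witnesses refute false merges).** There is $\theta_0=1/\mathrm{poly}$ with the following properties.

(a) If $\tau$ is a subtree of a rebracketing of $F$, all its scores vanish.

(b) Let $\nu$ be an internal principal node. Let $\sigma$ be a rebracketing of the subtree at its principal parent, or of $F$ if $\nu$ is the root. Let $\mathcal P$ partition the leaves of $\nu$ into proper subtrees of one rebracketing of $\nu$.

Suppose $\tau=h(A,B)$, where $A\in\mathcal P$ and $B$ either belongs to $\mathcal P$ or is disjoint from $\nu$. If every score of $\tau$ against $\sigma$ is below $\theta_0$, then $B\in\mathcal P$. Moreover, some rebracketing of $\nu$ has $\tau$ and all members of $\mathcal P$ as subtrees.

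The proof is in Appendix A.2. The learner does not initially possess the required witnesses, so it builds them in rounds.

**Parsing algorithm.** Start with a library containing the $m$ leaves. Repeat the following $d$ times.

1. Take as witnesses all trees of depth at most $bd$ obtained by joining at most $b^2$ disjoint library trees.
2. Start a new forest consisting of the $m$ leaves. While possible, replace two of its trees $A,B$ by a candidate $h(A,B)$ that passes every test. Candidates are examined in a fixed order. A test is passed if its score is below a fresh uniform threshold in $[\theta_0/3,2\theta_0/3]$.
3. Add all trees built in Step 2 to the library.

Domain constraints are easy to check, because a tree attains its extreme values when its leaves are all $-1$ or all $1$.

**Proposition 4.9 (Parsing).** The algorithm evaluates $\mathrm{poly}$ scores. With exact scores, its last forest is a single rebracketing of $F$, whatever the thresholds.

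*Proof.* Each round adds fewer than $m$ trees, so the numbers of witnesses, candidates and tests are $\mathrm{poly}$.

Measure levels from the root of the principal tree. We show that after round $t$, the library contains a rebracketing of every principal subtree at level at least $d-t$. For $t=0$, these are leaves.

Consider round $t$ and an internal principal node $\nu$ at level $d-t$. The tree $\sigma$ of Lemma 4.8 can be assembled from at most $b^2$ leaves and principal subtrees at level $d-t+1$. It is therefore a witness.

Initially, the trees of the forest that meet $\nu$ are proper subtrees of one rebracketing of $\nu$. By Lemma 4.8(b), every accepted merge preserves this property until a rebracketing of $\nu$ is built. Step 2 cannot stop sooner. Two of those subtrees are siblings, and their correct merge passes by Lemma 4.8(a).

This proves the claim. Round $d$ builds the root. ∎

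False merges may occur elsewhere in a round. They only add unused trees to the library.

### 4.5 Efficient discovery on long windows

**Theorem 4.10 (Exact discovery).** Under Assumptions 4.1–4.3, there are a constant $C=C(r,b)$ and a randomized learner such that, whenever

$$
T\ge M^C,\qquad n\ge M^C\log T,
$$

the learner $\varepsilon$-discovers $f$ with probability at least $1-\delta$, in time $M^CnT$. This holds for every tree, phase vector and frequency cube. The probability is over $a$, the sample and the learner.

*Proof.* Apply Proposition 4.7 with an accuracy $\varepsilon_1\le\varepsilon$ to be chosen. Number the recovered leaves in uniformly random order. Run the parser, estimating (3) by

$$
\frac1n\sum_{t=1}^ny_t\,\psi(\hat ax_t+\hat\beta). \tag{4}
$$

Lemma 4.4 requires a test function independent of $a$, while the parser chooses its tests adaptively. We therefore compare with the *ideal run*, which uses exact scores with the same numbering and thresholds.

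When leaf recovery succeeds, the induced numbering of the true leaves is uniform conditional on $a$ and the sample. When it fails, use a fresh uniform numbering to define the ideal run. The ideal run is then independent of $a$ and the sample.

Let $N_1=\mathrm{poly}$ bound its number of tests. Each threshold is drawn after its test has been determined. The probability that some exact score lies within $\eta_2$ of its threshold is thus at most $6N_1\eta_2/\theta_0$. Choose $\eta_2=1/\mathrm{poly}$ to make this at most $\delta/4$.

Condition on the ideal run and consider one of its functions $\psi$. There are three errors in (4).

- If leaf recovery succeeds, replacing $(\hat a,\hat\beta)$ by $(a,\beta)$ changes (4) by at most $\mathrm{poly}\cdot\varepsilon_1n^{-1}\sum_t|y_t|$. This bound has expectation $\mathrm{poly}\cdot\varepsilon_1$.
- The resulting sample mean differs from $\langle(\Phi\psi)(z(x))\rangle$ by at most $\mathrm{poly}/\sqrt n$ in expectation.
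- By Lemma 4.4, this time average differs from the score by at most $\mathrm{poly}\cdot T^{-1/8}$ in expectation.

Take $\varepsilon_1=1/\mathrm{poly}$ sufficiently small, and then $C$ sufficiently large. By Markov's inequality and a union bound, the probability that leaf recovery succeeds but some ideal test is misestimated by $\eta_2$ is at most $\delta/4$.

Outside the three failure events, induction over the tests shows that the actual and ideal runs coincide. Proposition 4.9 completes the proof. ∎

### 4.6 The cost of a short window

**Theorem 4.11 (Stability hides the syntax).** Suppose $|h_1|+|h_2|<\lambda$ on $D_h$ for every operator, where $\lambda\ge1$. Let $\mathcal T$ be a family of at least two trees of depth at most $d$, pairwise inequivalent under rebracketing and renumbering.

Draw $F$ uniformly from $\mathcal T$ and choose its leaves by any rule. Each leaf may be a sinusoid $\cos(ax+\beta)$ with $|a|\le1$, or an affine map $[-T,T]\to[-1,1]$. From $n\ge2$ samples, every learner identifies $F$ with probability at most

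$$
C_{\mathcal V,\lambda}\,\frac{T\lambda^d\log^2n}{\log|\mathcal T|}.
$$

*Proof.* Choose $\epsilon_0\in(0,1]$ so that every operator is holomorphic, bounded and satisfies $|h_1|+|h_2|\le\lambda$ on the complex $\epsilon_0$-neighborhood of its domain in the maximum norm. Put $\varrho=\epsilon_0\lambda^{-d}/2$.

Fix $x_0\in[-T,T]$ and let $x$ range over the complex disc $|x-x_0|\le\varrho$. Each leaf moves by at most $2\varrho$. By induction, a node of height $t$ moves by at most $2\varrho\lambda^t\le\epsilon_0$. Thus $f$ is holomorphic on the disc, with a bound independent of $d$.

By Cauchy's estimates, its Taylor coefficients in $(x-x_0)/\varrho$ are bounded. On $|x-x_0|\le\varrho/2$, it is therefore determined within $1/n$ by $O(\log n)$ coefficients, each given to $O(\log n)$ bits. Covering the window gives a uniform $1/n$-net $\mathcal G$ of all possible targets, with

$$
\log|\mathcal G|=O(T\lambda^d\log^2n). \tag{5}
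$$

Let $P_g$ be the law of the sample with regression function $g$, and let $\bar P$ be the mean of $P_g$ over $\mathcal G$. Since $\mathrm{KL}(P_f\|P_g)\le n\|f-g\|_\infty^2/2$,

$$
I(F;\text{sample})\le\sup_f\mathrm{KL}(P_f\|\bar P)\le\log|\mathcal G|+\frac1{2n}.
$$

Fano's inequality bounds the success probability by $(I+\log2)/\log|\mathcal T|$. ∎

The same net makes prediction easy. By the standard least-squares bound for a bounded finite class, (5) gives expected squared error $O(T\lambda^d\log^2n/n)$. For contractive operators we may take $\lambda=1$, and depth disappears.

**Theorem 4.12 (Discovery on any window).** Suppose Assumptions 4.1–4.3 hold and the operators are polynomials of degree at most $q$. For every $T\ge1$,

$$
n=T\exp\big((q^dM)^{C}\big)
$$

samples suffice for $\varepsilon$-discovery with probability $1-\delta$, where $C=C(r,b)$.

*Proof.* The function $f$ is a trigonometric sum bounded by $L$, with frequencies of modulus at most $B=q^d$. Bernstein's inequality gives $|f^{(N)}|\le LB^N$ on $\mathbb R$.

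Let $T_1,n_1=\mathrm{poly}$ suffice in Theorem 4.10 for failure probability $\delta/3$. Interpolate $f$ at $N$ equally spaced nodes in $[-1,1]$. On $[-T_1,T_1]$, the error is at most $L(2BT_1)^N/N!$. This is below $\delta/(6n_1)$ for some $N=(BM)^{O(1)}$.

The Lagrange basis polynomials are bounded there by $(NT_1)^N$. It is therefore enough to estimate the nodal values within

$$
\epsilon'=\frac{\delta}{6n_1N(NT_1)^N}.
$$

Average the labels whose inputs lie within $\epsilon'/(2LB)$ of each node. The stated sample size achieves this accuracy at all nodes with probability $1-\delta/3$.

The resulting polynomial is within $\delta/(3n_1)$ of $f$ on $[-T_1,T_1]$. Use it to simulate $n_1$ noisy examples on that window. Their law is within $\delta/3$ of the correct law in total variation, so Theorem 4.10 applies. ∎

### 4.7 From the two bounds to sample complexity

Consider the vocabulary consisting of

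$$
h(t_1,t_2)=\frac{4t_1+4t_2+t_1t_2}{16},\qquad D_h=[-1,1]^2.
$$

Let $n^*(d,T)$ be the least sample size at which some learner identifies every tree of depth at most $d$, up to renumbering, with probability $2/3$. Here the phases are arbitrary and $a$ is uniform on $[0,1]^m$.

**Corollary 4.13 (Window transition).** Fix $c\in(0,1)$ and a sufficiently large constant $C$. As $d\to\infty$,

$$
n^*(d,T)=
\begin{cases}
\exp(2^{\Theta(d)}),&1\le T\le2^{(1-c)d},\\[2pt]
2^{\Theta(d)},&T=2^{Cd}.
\end{cases}
$$

In the first regime, $n^*\ge\exp(\Omega(\sqrt{2^d/T}))$. In the second, time $2^{O(d)}$ suffices.

*Proof.* The operator maps its domain into $[-7/16,9/16]$, and its partial derivatives lie in $[3/16,5/16]$. With $s=h(t_1,t_2)$,

$$
\kappa_{h,h}=\frac{48}{(4+t_3)(s+1)(s+4)}\ge1.
$$

The assumptions hold with $L=6$, $r=0$, $\gamma=1$ and $b=2$. Theorems 4.10 and 4.12 give the upper bounds.

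The number $N_d$ of unordered shapes of depth at most $d$ satisfies $N_2=4$ and $N_d\ge N_{d-1}^2/2$. Hence $\log_2N_d\ge2^{d-2}$. Theorem 4.11 with $\lambda=1$ gives the first lower bound.

For the second, take a tree of depth $d-1$ and replace a deepest leaf by $h$ applied to two leaves. Couple the parameters of the other leaves. The two targets differ by at most $2(5/16)^{d-1}$. Their sample laws therefore differ by at most $\sqrt n\,(5/16)^{d-1}$ in total variation, and distinguishing them requires $n=2^{\Omega(d)}$. ∎

**Interpretation.** For contractive operators, $n$ measurements reveal only $O(T\log^2n)$ bits about the formula. Further measurements in the same window are consequently a very poor substitute for a longer window.

## 5 Examples

**Sums, products, sines and exponentials.** Take all operators $\phi(t_1)+\psi(t_2)$ with $\phi,\psi\in\{t,\sin t,e^t\}$, and all operators $\phi(t_1)\psi(t_2)$ with $\phi,\psi\in\{t,2+t,\sin t\}$. Give each summand and factor a compact interval on which its derivative is positive. Factors must also be positive.

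Each operator has the form $\omega(\alpha(t_1)+\tilde\alpha(t_2))$, where $\omega$ is the identity or $\exp$. The possible derivatives of $\alpha$ are

$$
1,\quad \cos t,\quad e^t,\quad 1/t,\quad 1/(2+t),\quad \cot t.
$$

These are pairwise non-proportional, so Assumption 4.2 holds. An edge is flat exactly when the parent's $\alpha$ composed with the child's $\omega$ is affine. The blocks are thus precisely the iterated sums and products. Theorem 4.10 covers every such formula with at most $b$ terms per sum or product, provided its partial sums and products stay in the domains.

**Internal constants.** Take $w\sin t_1+(1-w)\sin t_2$ on $[-1,1]^2$, with $w\in[1/4,3/4]\cap N^{-1}\mathbb Z$. Then

$$
J=(w-w')\cos t_1\cos t_2,\qquad \kappa=-\frac{\sin s}{w\cos^2s},
$$

where $s$ is the child's value. We may take $r=1$, $K=O(N)$ and $\gamma=\Omega(1/N)$. Hence unknown constants with $O(d)$ bits at every node are recovered exactly in time $2^{O(d)}$.

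**Limitations.** The polynomial exponents are large, and we make no claim of practical efficiency. The critical window is located only between $2^{(1-c)d}$ and $2^{Cd}$. The short-window upper bound is proved only for polynomial operators. Internal constants come from a finite set, and the positive results require sinusoidal leaves and increasing operators.

Some lower bound on sensitivity is unavoidable. With the operator $t_1t_2/2$, complete trees of depths $d-1$ and $d$ are both bounded by $2^{1-2^{d-1}}$. Distinguishing them takes doubly exponentially many samples on every window.

## 6 Conclusion

Stability controls prediction, but it does not by itself make a formula identifiable from a comparable amount of data. On short windows, discovering a typical stable tree takes doubly exponentially many samples. On a singly exponential window, two-sided stability and oscillating leaves reduce both the sample size and the search time to singly exponential. Determining the exact exponent of the critical window remains open.

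## A Additional Proof Details

### A.1 Proof of Proposition 4.7

Put

$$
c_*=L^{-d}/4,\qquad N_0=8L^d/c_*,\qquad \Delta=T^{-1/2}.
$$

Choose $\eta_1$, and then $\eta$, as sufficiently high fixed powers of $\varepsilon_1/M$. The exponent in the conditions on $T$ and $n$ is chosen last. Let $S$ and $R$ be as in Lemma 4.5.

Compute

$$
\tilde f(\xi)=\frac1n\sum_ty_te^{-\mathrm i\xi x_t}
$$

on a symmetric grid of spacing $\eta_1/(LT)$ covering $[-mN_0,mN_0]$. With probability at least $1-\delta/2$, the following three statements hold.

1. On the grid, $|\tilde f(\xi)-\langle fe^{-\mathrm i\xi x}\rangle|\le\eta_1/3$. This follows from sub-Gaussian concentration and a union bound.
2. For every $\xi$, $|\langle R(z(x))e^{-\mathrm i\xi x}\rangle|\le\eta_1/3$. This follows from Lemma 4.5 and Markov's inequality.
3. Every nonzero vector $v=k-k'-jq$, with $k,k',q\in S\cup\{0\}$ and integer $|j|\le N_0$, satisfies $|v\cdot a|\ge\Delta$. Each such condition fails with probability at most $2\Delta/\rho$.

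**Locating the peaks.** For a grid point $\xi$, let $k\in S$ minimize $|\xi-k\cdot a|$. By statement 3, the other members of $S$ contribute at most $2L|S|/(T\Delta)\le\eta_1/3$. Therefore

$$
\left|\tilde f(\xi)-c_ke^{\mathrm ik\cdot\beta}\operatorname{sinc}(T(\xi-k\cdot a))\right|\le\eta_1. \tag{6}
$$

Keep the grid points where $|\tilde f|\ge c_*/2$. Each lies within $4L/(c_*T)$ of some $k\cdot a$ with $|c_k|\ge c_*/4$. Grouping points at distance less than $\Delta/2$ thus gives one cluster for each member of a set $P$ satisfying

$$
\{k:|c_k|\ge c_*\}\subseteq P\subseteq\{k:|c_k|\ge c_*/4\}.
$$

By (1), $|P|\le16L^2/c_*^2$, and $\|k\|_\infty\le N_0/2$ on $P$. Let $\xi_k$ maximize $|\tilde f|$ in the cluster of $k$. Comparing with the grid point nearest to $k\cdot a$ gives

$$
\big||\tilde f(\xi_k)|-|c_k|\big|\le2\eta_1. \tag{7}
$$

**Reading the progressions.** We have $k=0$ exactly when $|\xi_k|<\Delta/2$. For $k,k',q\in P$ with $q\ne0$, a relation $k-k'=jq$ forces $|j|\le N_0$. For such $j$, statement 3 shows that the relation holds exactly when

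$$
|\xi_k-\xi_{k'}-j\xi_q|<\Delta/2.
$$

The learner therefore knows all these progressions without knowing any label $k$.

Set

$$
\mu(k)=(|c_k|-c_*)_+,\qquad \hat\mu(k)=(|\tilde f(\xi_k)|-c_*)_+.
$$

The weight $\mu$ is supported in $P$, is invariant under sign changes, and satisfies $\mu(\pm e_i)\ge c_*$. The gap in Lemma 4.6 is consequently at least $1/\mathrm{poly}$, independently of $\eta_1$. Using $\hat\mu$ computes each $V(q)$ within $2\eta_1|P|N_0^2$, which we make smaller than a third of that gap.

**Selecting the leaves.** Initially mark the nonzero $k\in P$ with $\hat\mu(k)\ge c_*/2$. These include every $\pm e_i$. While marked peaks remain, select a marked $q$ with the largest estimated $V(q)$. Then unmark every $k$ for which the $\hat\mu$-weighted mean of $j$ on $\{k+jq\}\cap P$ has modulus greater than $1/2$.

We claim that each selection is a new $\pm e_i$, and that it unmarks exactly the remaining peaks with $k_i\ne0$. Assume this for the previous selections. If the selected $q$ has $q_i\ne0$, then $e_i$ is still marked. Lemma 4.6 forces $q=\pm e_i$.

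By symmetry, the $\mu$-weighted mean of $j$ on the progression through $k$ is then $\mp k_i$. For marked $k$, that progression has mass at least $c_*/4$. The estimated mean is within $\mathrm{poly}\cdot\eta_1<1/4$ of this integer. This proves the claim, and the loop stops after exactly $m$ selections.

For the selection $q=\pm e_i$, output

$$
\hat a_i=|\xi_q|,\qquad \hat\beta_i=\arg\tilde f(\hat a_i).
$$

Since $a_i\ge\Delta$ and $\tilde f(-\xi)=\overline{\tilde f(\xi)}$, equations (6) and (7) give

$$
|\operatorname{sinc}(T(\hat a_i-a_i))|\ge1-2\eta_1/c_*.
$$

Hence $T|\hat a_i-a_i|=O(\sqrt{\eta_1/c_*})$. Since $c_{e_i}\ge2c_*$ is positive, (6) also bounds the phase error by $O(\eta_1/c_*)$. Both are at most $\varepsilon_1$ by the choice of $\eta_1$. ∎

### A.2 Proof of Lemma 4.8

If $\tau$ is a subtree of a rebracketing, then $F$ depends on its leaves only through $\tau$. Thus $XF=0$, which proves (a). We prove (b) in four steps.

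**Step 1: an invariant of internal nodes.** For distinct leaves of a tree $g$, put

$$
\Omega_{ij}=\frac{g_{ij}}{g_ig_j}.
$$

Let $w$ be their lowest common ancestor, with operator $h$. Freezing the variables outside $w$, write $g=\Psi(w)$. Then

$$
\Omega_{ij}=\frac{\Psi''}{\Psi'^2}+\frac{h_{12}}{\Psi'h_1h_2}.
$$

This function depends on $i,j$ only through $w$, so we call it $\Omega_w$. If $v$ is an internal child of $w$, with children $v^1,v^2$ and sibling $v^3$, the same calculation gives

$$
\Omega_v-\Omega_w=\frac{\kappa(v^1,v^2,v^3)}{\Psi'}. \tag{8}
$$

The three arguments range over a box with nonempty interior. By Assumption 4.2, the edge is flat exactly when $\Omega_v\equiv\Omega_w$. Since $\Omega_{ij}$ depends only on the computed function, the blocks of a rebracketing are precisely the rebracketed blocks.

Also, if two rebracketings contain $h(A,B)$ and $h'(A,B)$, then $h=h'$. Indeed, comparing $F_i/F_j$ for $i\in A$ and $j\in B$ shows that $J_{h,h'}$ vanishes on an open rectangle.

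Below, $\Omega$ always refers to the function $\sigma$. We may compute it in any rebracketing of $\sigma$.

**Step 2: a criterion for a large score.** Let $F_\sigma\ge L^{-d}$ be the derivative of $F$ with respect to the value of $\sigma$. Put $Q=\mathcal D\sigma$. Suppose that

$$
\mathcal DF=F_\sigma Q,\qquad
Z(g^1,\dots,g^p)=\alpha_0Q+\alpha_1\partial_kQ. \tag{9}
$$

Here $p\le3$, the $g^t$ are disjoint trees of depth at most $bd$, and $Z$ is $(r,\gamma)$-nonzero. The coefficients $\alpha_0,\alpha_1$ and their derivatives through order $r$ are assumed to be $\mathrm{poly}$. We claim that the score is at least $1/\mathrm{poly}$.

Choose a leaf $i_t$ in each $g^t$. The operator $(\partial_{i_t}g^t)^{-1}\partial_{i_t}$ differentiates $Z$ in its $t$-th argument. Applying at most $r$ such operators to (9) shows that, at every point, some derivative of $Q$ of order at most $r+1$ has modulus at least $1/\mathrm{poly}$. This derivative involves only $k$ and the chosen leaves.

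Let $\mathcal I'$ consist of these coordinates and $\mathcal I$, so $|\mathcal I'|\le8$. Fix all other coordinates and expand $Q$ at $u_{\mathcal I'}=0$ through degree $r+1$. On the cube of radius $t\le1/2$, equivalence of norms on polynomials bounds the root mean square of the Taylor polynomial below by $t^{r+1}/\mathrm{poly}$. The remainder is at most $\mathrm{poly}\cdot t^{r+2}$. A sufficiently small $t=1/\mathrm{poly}$ gives

$$
\int_{[-t,t]^{\mathcal I'}}Q^2\ge1/\mathrm{poly}.
$$

On this cube $\chi$ is bounded below by a constant, and each $\cos z_i$ has density at least $1/\pi$. The integrand $\chi F_\sigma Q^2$ in (2) is nonnegative everywhere. The claim follows.

In each application below, the coefficients in (9) are fixed rational expressions in first and second derivatives of trees. Their denominators are products of positive first derivatives. They therefore satisfy the required bounds. We take $\theta_0$ to be a common lower bound for the resulting scores.

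We will use the following instance twice. If $i,j\in\tau\cap\sigma$ and $k\in\sigma\setminus\tau$, then $XF=F_\sigma X\sigma$ and

$$
\partial_k\!\left(\frac{X\sigma}{\sigma_j\tau_i}\right)
=\frac{\sigma_i\tau_j\sigma_k}{\sigma_j\tau_i}\,(\Omega_{ik}-\Omega_{jk}). \tag{10}
$$

By (8), this test has score at least $\theta_0$ whenever $\Omega_{ik}-\Omega_{jk}$ is the difference across a non-flat edge.

**Step 3: $B$ cannot be disjoint from $\nu$.** Suppose it is. Then $\nu$ is not the root. Work in the rebracketing of $\nu$ that contains $\mathcal P$. Choose $i\in A$, and choose $k$ under the child of $\nu$ that does not contain $A$. Then $k\notin\tau$.

For any $l\in\sigma\setminus\nu$, the lowest common ancestor of $i$ and $l$ lies in the top block of $\sigma$. Hence

$$
\Omega_{ik}-\Omega_{il}=\Omega_{ik}-\Omega_{kl}
=\Omega_\nu-\Omega_{\mathrm{parent}(\nu)}. \tag{11}
$$

This is the difference across a non-flat edge. If $B$ contains a leaf $j\in\sigma$, then (10) gives a score of at least $\theta_0$.

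Otherwise choose $j\in B$ and $l\in\sigma\setminus\nu$. We have

$$
XF=\tau_jF_\sigma\sigma_i-\tau_iF_j,\qquad X\sigma=\tau_j\sigma_i.
$$

The field $W$ annihilates $\sigma$ and all variables outside it. It therefore annihilates $F_\sigma$ and $F_j$. It also annihilates $\tau_i$ and $\tau_j$, since $k,l\notin\tau$. Thus

$$
WXF=F_\sigma WX\sigma,\qquad
WX\sigma=\tau_j\sigma_i\sigma_k\sigma_l(\Omega_{ik}-\Omega_{il}).
$$

Equations (8) and (11) give (9), so this score is at least $\theta_0$. Both cases contradict the hypothesis. Hence $B\in\mathcal P$.

**Step 4: the merge is correct.** Choose $i\in A$ and $j\in B$, and let $w$ be their lowest common ancestor. Consider the two paths from the parents of $A$ and $B$ up to $w$.

Suppose one of them, say the path above $A$, contains a non-flat edge. Take the one nearest to $w$, and let $v$ be its lower endpoint. Choose $k$ under the child of $v$ that does not contain $A$. Then $k\notin\tau$, and

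$$
\Omega_{ik}-\Omega_{jk}=\Omega_v-\Omega_w=\Omega_v-\Omega_{\mathrm{parent}(v)}.
$$

By (10), this again contradicts the hypothesis.

The parents of $A$ and $B$ therefore lie in one block. Choose a shape for that block which keeps the brackets of all members of $\mathcal P$ and makes $A$ and $B$ siblings. Assumption 4.3 realizes this shape. By the uniqueness of operators in Step 1, applied from the bottom up, the members of $\mathcal P$ keep their operators.

Let $w^*=h^*(A,B)$ be the new node. Then $XF=F_\sigma X\sigma$ and

$$
X\sigma=\frac{\partial\sigma}{\partial w^*}\,A_iB_j\,J_{h^*,h}(A,B).
$$

If $h\ne h^*$, Assumption 4.2 and Step 2 give a score of at least $\theta_0$. Hence $h=h^*$, and this rebracketing contains $\tau$ and all members of $\mathcal P$. ∎
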